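# The Sharp Topology-Independent Speed Threshold for Finite-Time Tracking of Locally Coupled Strongly Convex Costs by Gradient Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider single-integrator agents that must track the minimizer of a time-varying sum of locally coupled costs. The total cost is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$. Each coordinate of the minimizer moves with speed at most $v$, and each coordinate of the state with speed at most $c$. The agents know these constants but observe the cost only through its gradient at the current state. We prove that the critical speed for a guarantee valid on all networks is exactly $\frac12(\kappa+1/\kappa)v$. Above it, a protocol in which each coordinate uses only the history of its own partial derivative achieves exact tracking in finite time. Below it, on every sufficiently large star or complete network, every causal protocol, even a centralized one, admits a quadratic cost and a solution whose error grows linearly. Signed gradient descent does not attain the threshold: some gain makes it work on all networks if and only if $\kappa<3+2\sqrt2$. We also give a protocol with two auxiliary scalar states per coordinate whose speed is optimal up to an absolute factor.**

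## I. Introduction

In many network problems each agent owns one block of the decision variable, and its cost depends on the blocks of its neighbors. Santilli, Marino and Gasparri [1] proposed for this setting a signed gradient descent fed by 2-hop observers, building on [2], [3]. Their aim was finite-time convergence with no tuning to the topology. Their costs are static, and they leave time-varying costs as future work.

With a moving minimizer, the gain of a signed law matters in a new way. It is the speed limit of the agent, and it must be large enough to keep up. The question is then whether one speed suffices on all networks, and what the least such speed is.

Exact trackers in the literature use further information about the time variation. The algorithms of [4], [5] use Hessians and time derivatives of gradients. The sliding-mode designs of [6], [7] treat structured quadratic programs whose data vary at bounded rates. Bianchin and Van Scoy [8] show that smooth gradient feedback tracks exactly only if it contains a model of the variation. In discrete time, Madden, Becker and Dall'Anese [9] assume only a Euclidean bound on the drift of the minimizer, and determine the order of the optimal tracking error, which is nonzero. To our knowledge, the speed needed for exact tracking under coordinatewise limits has not been determined.

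In this work we determine it for smooth strongly convex costs under gradient feedback. The Hessian may change arbitrarily within its spectral bounds. With $\chi=\frac12(\kappa+1/\kappa)$, the results are as follows.

- Signed gradient descent tracks on all networks if $c(6\kappa-\kappa^2-1)>v(\kappa+1)^2$. Under the reverse strict inequality it fails on large stars (Theorem 1).
- If $c>\chi v$, exact finite-time tracking is possible on all networks. Each coordinate fits a Lipschitz curve to its own past gradient steps and moves toward the endpoint of the fit (Theorem 2).
- If $c>(36\chi+53)v$, two auxiliary scalar states per coordinate can replace the stored history (Theorem 3).
- If $c<\chi v$, no causal protocol can even guarantee a bounded error on large stars or complete graphs. This holds also when the Hessian varies arbitrarily slowly (Theorem 4).

Thus, for guarantees valid on all networks, a central controller that sees the whole gradient needs the same speed as agents that each see one partial derivative.

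Several ingredients are borrowed. We treat the gradient as a sector-bounded uncertainty, as in [10]. Our value function is that of minimum-energy estimation [11], and subtracting a cost-to-go from it is the certainty equivalence device of $H^\infty$ control [12]. The two-state protocol contains Levant's differentiator [13] applied to an integrated signal, as in [14], and its storage function is modeled on [15]. The lower bound trades time averages for averages over coordinates, in the spirit of [16].

## II. Preliminaries

### A. Agent and Network Modeling

There are $n$ agents with dynamics $\dot x_i=u_i\in\mathbb R^d$ on an undirected graph. The set $\bar{\mathcal N}_i$ consists of agent $i$ and its neighbors. The stacked state is $x\in\mathbb R^N$ with $N=nd$, and the index $a\in\{1,\dots,N\}$ denotes a scalar coordinate. The speed limit is $|\dot x_a|\le c$, with $c>0$.

We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$. The set $\operatorname{Sign}(s)$ is $\{\operatorname{sign}s\}$ for $s\ne0$ and $[-1,1]$ for $s=0$. Solutions of differential inclusions are absolutely continuous and satisfy the inclusion almost everywhere.

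### B. Problem Setting

The cost is
$$J(x,t)=\sum_{i=1}^n J_i\big(\{x_j\}_{j\in\bar{\mathcal N}_i},t\big).$$

**Assumption 1.** For every $t\ge0$, $J(\cdot,t)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$. The gradient is measurable in $t$. Each coordinate of the minimizer $y(t)=\arg\min J(\cdot,t)$ is $v$-Lipschitz, where $v>0$.

A *gradient-feedback protocol with speed $c$* is a rule with the following properties. Given $x(0)$ and a continuous signal $G$ on $[0,T]$, it produces one or more responses $x$ on $[0,T]$ with $c$-Lipschitz coordinates. Every response can be continued, whatever the continuation of $G$. A *closed-loop solution* is a response for which $G(t)=\nabla J(x(t),t)$.

Such a protocol may be centralized, have unlimited memory, and know $\mu$, $L$, $v$ and the graph. It may not query the gradient at other points. The protocols we construct also accept measurable, locally bounded signals.

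**Problem 1.** Find the speeds $c$ for which gradient feedback can achieve $x(t)=y(t)$ for all $t$ beyond some finite time, for every network, every cost satisfying Assumption 1, and every initial state.

### C. A Separable Inequality

Throughout, we use
$$m=\frac{L+\mu}2,\qquad \delta=\frac{L-\mu}{L+\mu},\qquad \beta=1-\delta^2,\qquad \chi=\frac{1+\delta^2}{1-\delta^2}=\frac12\Big(\kappa+\frac1\kappa\Big).$$
Let $e=x-y$ and $g=\nabla J(x,t)/m$. For scalar arguments define
$$q(g,e)=(g-e)^2-\delta^2e^2=g^2-2ge+\beta e^2. \tag{1}$$

**Lemma 1.** *Under Assumption 1, $\|g-e\|\le\delta\|e\|$, that is, $\sum_a q(g_a,e_a)\le0$. Conversely, let $e\ne0$ and let $r=g-e$ satisfy $\|r\|\le\delta\|e\|$. Then the symmetric matrix*
$$H=m\Big(I+\frac{re^T+er^T-(r^Te)I}{\|e\|^2}\Big) \tag{2}$$
*satisfies $He=mg$ and $\mu I\preceq H\preceq LI$.*

*Proof.* The first claim rearranges the inequality
$$(\mu+L)\langle\nabla J,e\rangle\ge\mu L\|e\|^2+\|\nabla J\|^2$$
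of [17, Thm. 2.1.12]. For the second, the fraction in (2) maps $e$ to $r$. On a plane containing $e$ and $r$ it is a reflection multiplied by $\|r\|/\|e\|$. On the orthogonal complement it equals $-(r^Te/\|e\|^2)I$. Its norm is therefore at most $\delta$. □

**Lemma 2.** *Let $V_1,\dots,V_N\ge0$ be locally absolutely continuous, and let $\epsilon>0$. Suppose that, for almost every $t\ge T_0$, we have $\sum_a q(g_a,e_a)\le0$ and*
$$\dot V_a\le q(g_a,e_a)-\epsilon V_a^{2/3}\quad\text{for every }a. \tag{3}$$
*Then every $V_a$ vanishes for $t\ge T_0+3\big(\sum_aV_a(T_0)\big)^{1/3}/\epsilon$.*

*Proof.* The sum $\Sigma=\sum_aV_a$ satisfies $\dot\Sigma\le-\epsilon\sum_aV_a^{2/3}\le-\epsilon\Sigma^{2/3}$. □

So it suffices to design one scalar controller that satisfies (3) for every input $g_a$.

### D. Signed Gradient Descent

Once its observers are exact, the law of [1] with a common gain is
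$$\dot x_a\in-c\operatorname{Sign}(g_a). \tag{4}$$
Note that $1-2\delta^2=(6\kappa-\kappa^2-1)/(\kappa+1)^2$, which is positive exactly when $\kappa<3+2\sqrt2$.

**Theorem 1.** *Let $\epsilon_0=c(1-2\delta^2)-v$.*

*(i) If $\epsilon_0>0$ and Assumption 1 holds, every solution of (4) has $e(t)=0$ for $t\ge\|e(0)\|_3/\epsilon_0$.*

*(ii) If $\epsilon_0<0$, then on every sufficiently large star or complete network there are a quadratic cost satisfying Assumption 1 and a solution of (4) with $\inf_t\|e(t)\|>0$.*

*Proof.* (i) Drop the index $a$. If $ge>0$, the derivative of $|e|^3/3$ is at most $-(c-v)e^2$. Otherwise it is at most $(c+v)e^2$, and $(g-e)^2\ge e^2$. In both cases
$$\frac d{dt}\frac{|e|^3}3\le-(c-v)e^2+2c(g-e)^2=2c\,q(g,e)-\epsilon_0e^2 .$$
Apply Lemma 2 with $V=|e|^3/(6c)$.

(ii) Choose $v'$ with $(c(1-2\delta^2))_+<v'<\min\{c,v\}$. Let $\omega$ be the triangular wave that rises from 1 to 2 with slope $c+v'$ and falls back with slope $-(c-v')$, and let $\Pi$ be its period. The rising part carries the fraction $(c-v')/(2c)<\delta^2$ of $\int_0^\Pi\omega^2$.

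Set $y_a(t)=-v't$ and $e_a(t)=\omega(t+a\Pi/N)$. Put $g_a=e_a$ while $e_a$ falls, and $g_a=-\varepsilon e_a$ while it rises, with $\varepsilon>0$. Then $x=y+e$ solves (4).

The quantities $\|e\|^2/N$ and $\|g-e\|^2/N$ are Riemann sums of periodic functions of bounded variation. Hence, uniformly in $t$,
$$\frac{\|g-e\|^2}{\|e\|^2}\to(1+\varepsilon)^2\,\frac{c-v'}{2c}\qquad(N\to\infty).$$
For small $\varepsilon$ and large $N$ the ratio is below $\delta^2$. Take $J=\frac12(x-y)^TH(t)(x-y)$ with $H$ from (2), and assign this cost to a node adjacent to all others. □

## III. Signed Descent Toward a Lipschitz Fit

The failure in Theorem 1 occurs because a tiny partial derivative of the wrong sign commands full speed for a long time. We prevent this by using the history of each coordinate.

Fix $\rho>v$ and define
$$w_a(t)=x_a(t)-\tfrac12\big(\tfrac1\mu+\tfrac1L\big)\,\partial_aJ(x(t),t)=x_a(t)-g_a(t)/\beta .$$
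For $t<0$ set $x_a(t)=x_a(0)$ and $g_a(t)=0$. Let $\mathcal K_{a,t}$ be the set of $\rho$-Lipschitz functions $\eta:(-\infty,t]\to\mathbb R$ with $\eta-x_a(0)\in L^2$. The protocol is
$$\eta_{a,t}=\arg\min_{\eta\in\mathcal K_{a,t}}\int_{-\infty}^t(\eta-w_a)^2ds,\qquad p_a(t)=\eta_{a,t}(t), \tag{5}$$
$$\dot x_a\in-c\operatorname{Sign}(x_a-p_a). \tag{6}$$

Two features deserve mention.

- Coordinate $a$ uses only its own state and its own partial derivative. Neither $N$ nor the graph enters.
- By Lemma 1, $w$ is the center of a ball that contains $y$, a device also used in [18]. A single $w_a$ can still be far from $y_a$, because the inequality constrains only the sum over $a$.

### A. Properties of the Fit

We drop the index $a$ and let $g$ be any measurable, locally bounded scalar signal. Define
$$W_t(\xi)=\min\Big\{\int_{-\infty}^tq(g,x-\eta)\,ds:\ \eta\in\mathcal K_t,\ \eta(t)=\xi\Big\},\qquad \gamma=\frac\beta{6\rho}.$$
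Since $q(g,x-\eta)=\beta(\eta-w)^2-\delta^2g^2/\beta$, the point $p(t)$ minimizes $W_t$.

**Lemma 3.** *Let $x$ be continuous.*

*(i) The fit (5) exists and is unique, and $p$ is continuous. If $\tilde w$ agrees with $w$ at negative times, the corresponding endpoint $\tilde p$ satisfies*
$$|p(t)-\tilde p(t)|^3\le6\rho\int_0^t(w-\tilde w)^2ds .$$

*(ii) $W_t(\xi)$ is convex in $\xi$ and locally Lipschitz in $(t,\xi)$. Moreover $W_0(\xi)=2\gamma|\xi-x(0)|^3$, and*
$$W_t(\xi)\ge W_t(p(t))+\gamma|\xi-p(t)|^3. \tag{7}$$

*Proof.* The difference of two elements of $\mathcal K_t$ is $2\rho$-Lipschitz, so
$$\int_{-\infty}^t(\eta-\tilde\eta)^2ds\ge\frac{|\eta(t)-\tilde\eta(t)|^3}{6\rho}. \tag{8}$$
The set $\mathcal K_t$ is closed and convex in $x(0)+L^2$. By (8), so is its subset with a prescribed endpoint. The minima above are thus Hilbert space projections, and $W_t$ is convex.

Projections are nonexpansive, which with (8) gives the estimate in (i). Taking $\tilde w\equiv x(0)$ shows that $p$ is locally bounded. The projection inequality
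$$\|\eta-w\|_{L^2}^2\ge\|\eta_t-w\|_{L^2}^2+\|\eta-\eta_t\|_{L^2}^2,\qquad\eta\in\mathcal K_t, \tag{9}$$
together with (8), gives (7).

For continuity, let $t<t'$. Compare $\eta_{t'}$ with the continuation of $\eta_t$ by the constant $p(t)$. By (9),
$$\int_{-\infty}^t(\eta_{t'}-\eta_t)^2ds\le\int_t^{t'}(w-p(t))^2ds .$$
Now use (8) and $|p(t')-\eta_{t'}(t)|\le\rho(t'-t)$.

The value $W_0(\xi)$ is attained by a path that leaves $x(0)$ as late as possible and moves at speed $\rho$. Concatenation of paths gives, for $s<t$,
$$W_t(\xi)=\min_\eta\Big\{W_s(\eta(s))+\int_s^tq(g,x-\eta)\,d\tau\Big\}, \tag{10}$$
where $\eta$ ranges over the $\rho$-Lipschitz functions on $[s,t]$ with $\eta(t)=\xi$. The function $W$ is locally bounded and convex in $\xi$. It is therefore locally Lipschitz in $\xi$, uniformly on bounded time intervals. By (10) it is also locally Lipschitz in $t$. □

**Lemma 4.** *Consider a system $\dot X_b\in-c_b\operatorname{Sign}(\Phi_b[X](t))$ with finitely many components. Suppose that $\Phi$ is causal, that $\Phi[X]$ is continuous in $t$, and that $X\mapsto\Phi[X]$ is continuous for locally uniform convergence of Lipschitz paths with a given initial value. Then solutions exist on $[0,\infty)$, and every solution on $[0,T]$ can be continued.*

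*Proof.* Starting at time $T\ge0$, solve
$$\dot X^h_b=-c_b\operatorname{sign}\Phi_b[X^h](\max\{t-h,T\})$$
by steps of length $h$. By Arzelà–Ascoli, a sequence with $h\to0$ converges locally uniformly to some $X$ with $|\dot X_b|\le c_b$. Near any time at which $\Phi_b[X]\ne0$, the approximating signs are eventually equal to $\operatorname{sign}\Phi_b[X]$. Hence $X$ is a solution. □

By Lemma 3(i) and the Lipschitz continuity of the gradient, Lemma 4 applies to (5)–(6).

### B. Finite-Time Convergence

The next lemma is the core of the paper.

**Lemma 5.** *Let $v<\rho<c/\chi$. Let $g$ be measurable and locally bounded, let $x$ solve (5)–(6), and let $y$ be any $v$-Lipschitz scalar function. Choose $\gamma'<\gamma$ with $3\gamma'(c-\rho)>\delta^2$, and set*
$$M(t)=\min_\xi\big\{W_t(\xi)-\gamma'|\xi-x(t)|^3\big\},\qquad V(t)=W_t(y(t))-M(t).$$
*Then $V$ is locally Lipschitz, $V\ge\gamma'|e|^3$, $V(0)=2\gamma|e(0)|^3$, and (3) holds with*
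$$\epsilon=\min\Big\{(\rho-v)\gamma^{1/3},\ \frac{3\gamma'(c-\rho)-\delta^2}{\gamma'^{\,2/3}}\Big\}.$$

*Proof.* Such a $\gamma'$ exists because
$$3\gamma(c-\rho)-\delta^2=3\gamma(c-\chi\rho)>0. \tag{11}$$
By (7), the minimum defining $M$ is attained. Taking $\xi=y(t)$ gives $V\ge\gamma'|e|^3$. Since $M(0)=0$, the value of $V(0)$ follows from Lemma 3. Write $V=B+D$ with
$$B=W_t(p)-M\ge0,\qquad D=W_t(y)-W_t(p)\ge0 .$$

*Step 1: the agent moves toward every minimizer in $M$.* Let $\xi$ attain $M(t)$, and put $\Delta=\xi-x(t)$. Comparing $\xi$ with $p(t)$ and using (7),
$$\gamma|\xi-p|^3\le W_t(\xi)-W_t(p)\le\gamma'|\Delta|^3 .$$
Thus $|\Delta-(p-x)|\le\vartheta|\Delta|$, where $\vartheta=(\gamma'/\gamma)^{1/3}<1$. If $\Delta\ne0$, then $p-x$ is nonzero and has the sign of $\Delta$. By (6), for almost every $t$,
$$\Delta|\Delta|\,\dot x=c\Delta^2. \tag{12}$$
Also $|\Delta|\le|p-x|/(1-\vartheta)$. The minimizers are therefore locally bounded, so $M$ and $V$ are locally Lipschitz. Finally,
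$$B=\gamma'|\Delta|^3-\big(W_t(\xi)-W_t(p)\big)\le\gamma'|\Delta|^3 .$$

*Step 2: $M$ increases.* Fix a time $t$ at which $x$ and $M$ are differentiable and (6) holds. Let $\eta$ attain $W_t(\xi)$. Since $q(g,x-\eta)\ge-\delta^2(x-\eta)^2$, for $s<t$ we have
$$W_t(\xi)\ge M(s)+\gamma'|\eta(s)-x(s)|^3-\delta^2\int_s^t(x-\eta)^2d\tau .$$
Hence
$$M(t)-M(s)\ge\gamma'\big(|\eta(s)-x(s)|^3-|\Delta|^3\big)-\delta^2\int_s^t(x-\eta)^2d\tau .$$
By (12) and $|\eta(s)-\xi|\le\rho(t-s)$, the expression in parentheses is at least $3(c-\rho)\Delta^2(t-s)+o(t-s)$. Letting $s\uparrow t$,
$$\dot M\ge\big(3\gamma'(c-\rho)-\delta^2\big)\Delta^2\ge\epsilon B^{2/3}. \tag{13}$$

*Step 3: the margin $\rho-v$ dissipates $D$.* Let $\varsigma=\operatorname{sign}(p(t)-y(t))$. For $s>t$, the path
$$\eta(\tau)=y(\tau)+\varsigma(\rho-v)(s-\tau),\qquad\tau\in[t,s],$$
is $\rho$-Lipschitz and ends at $y(s)$. By (10),
$$W_s(y(s))\le W_t\big(y(t)+\varsigma(\rho-v)(s-t)\big)+\int_t^sq(g,e)\,d\tau+O((s-t)^2).$$
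Suppose $y(t)\ne p(t)$. For $s$ close to $t$, convexity bounds the first term on the right by
$$W_t(y(t))-(\rho-v)(s-t)\frac D{|y-p|},$$
and (7) gives $D/|y-p|\ge\gamma^{1/3}D^{2/3}$. If $y(t)=p(t)$, then $\varsigma=D=0$. So, almost everywhere,
$$\frac d{dt}W_t(y(t))\le q(g,e)-\epsilon D^{2/3}.$$
Subtract (13) and use $B^{2/3}+D^{2/3}\ge V^{2/3}$. □

**Theorem 2.** *Let Assumption 1 hold, let $c>\chi v$, and take $\rho=(3c+v)/(3\chi+1)$. On every network, (5)–(6) has solutions on $[0,\infty)$, and every solution satisfies*
$$x(t)=y(t)\qquad\text{for all}\quad t\ge\frac{2^{1/3}(3\chi+1)}{c-\chi v}\,\|x(0)-y(0)\|_3 .$$

*Proof.* This choice of $\rho$ gives
$$\rho-v=3(c-\chi\rho)=\frac{3(c-\chi v)}{3\chi+1}>0 .$$
By Lemmas 1, 2 and 5, the error vanishes for $t\ge3(2\gamma)^{1/3}\|e(0)\|_3/\epsilon$. The solution does not depend on $\gamma'$, so we may let $\gamma'\uparrow\gamma$. By (11), $\epsilon$ then tends to $\gamma^{1/3}(\rho-v)$, which gives the bound. □

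Lemma 5 concerns one coordinate at a time. Finite-time tracking therefore persists with different constants $v_a<\rho_a<c_a/\chi$ in different coordinates.

### C. A Protocol with Two Auxiliary States

The fit (5) requires unbounded memory. At the cost of a constant factor in speed, it can be replaced by
$$\dot\lambda_a=-18\rho\,g_a/\beta,\qquad\dot z_a\in\rho\operatorname{Sign}(\lambda_a),\qquad p_a=z_a+|\lambda_a|^{1/2}\operatorname{sign}\lambda_a, \tag{14}$$
with $\lambda_a(0)=0$ and $z_a(0)=x_a(0)$. Lemma 4 again gives solutions, with $X=(x,z)$.

**Theorem 3.** *Let Assumption 1 hold, and let $v<\rho<c/(36\chi+53)$. There is a constant $C$, depending only on $\kappa,c,v,\rho$, such that on every network every solution of (6) and (14) has $e(t)=0$ for $t\ge C\|e(0)\|_3$.*

*Proof.* Drop the index $a$, and put
$$r=|\lambda|^{1/2}\operatorname{sign}\lambda,\qquad\xi=x-z,\qquad\zeta=y-z,\qquad K=\beta/(9\rho).$$
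Then $e=\xi-\zeta$, $x-p=\xi-r$ and $K\dot\lambda=-2g$. The function
$$E(s)=\tfrac13|s|^3-\lambda s+\tfrac23|\lambda|^{3/2}$$
is $C^1$ in $(s,\lambda)$, is nonnegative, and vanishes only at $s=r$. Hence
$$V=K\big(E(\xi)+E(\zeta)+\tfrac13|\zeta|^3\big)$$
is positive definite and homogeneous of degree 3 in $(\xi,\zeta,r)$. With $f=2\zeta|\zeta|-r|r|$,
$$\dot V=K(\xi|\xi|-r|r|)(\dot x-\dot z)+Kf(\dot y-\dot z)-2g\big(e+2(r-\xi)\big).$$

Since $\big|\xi|\xi|-r|r|\big|\ge(\xi-r)^2/2$, the first term is at most $-K(c-\rho)(\xi-r)^2/2$. By Young's inequality, the third is at most $q(g,e)-\beta e^2+4(\xi-r)^2$.

For the second term, if $fr>0$ then $f(\dot y-\dot z)\le-(\rho-v)|f|$. If $fr\le0$, we claim that $|f|\le2(\zeta-r)^2$. This is clear for $r=0$, and by symmetry we may assume $r>0$. Then $2(\zeta-r)^2-|f|$ equals $(r-2\zeta)^2$ for $\zeta\ge0$, and $r^2-4\zeta r$ for $\zeta<0$. Both are nonnegative. In all cases, therefore,
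$$f(\dot y-\dot z)\le-(\rho-v)|f|+4\rho(\zeta-r)^2\le-(\rho-v)|f|+8\rho\big(e^2+(\xi-r)^2\big).$$

Adding the three bounds and using $2/\beta=1+\chi$,
$$\dot V\le q(g,e)-\frac\beta9e^2-\frac K2\big(c-(36\chi+53)\rho\big)(\xi-r)^2-K(\rho-v)|f| .$$
The subtracted expression is continuous and homogeneous of degree 2. It vanishes only if $\xi=\zeta=r$ and $f=0$, that is, only at the origin. By compactness it is at least $\epsilon V^{2/3}$ for some $\epsilon>0$. Thus (3) holds for every input $g$. Since $V(0)=\frac23K|e(0)|^3$, Lemma 2 completes the proof. □

### D. Implementation with Local Observers

The partial derivatives of agent $i$ depend on 2-hop states. As in [1], let agent $i$ know the functions $\nabla_{x_i}J_k(\cdot,t)$ for $k\in\bar{\mathcal N}_i$, and let it obtain those states from observers. Because speeds are limited, a fixed-gain observer is enough. Agent $k$ runs, componentwise,
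$$\dot{\hat x}_{k,j}\in-\theta\operatorname{Sign}(\hat x_{k,j}-x_j),\qquad j\in\bar{\mathcal N}_k,\quad\theta>c,$$
and broadcasts $x_k$ and these estimates to its neighbors. In place of $\nabla_{x_i}J$, agent $i$ uses
$$\sum_{k\in\bar{\mathcal N}_i}\nabla_{x_i}J_k\big(\{\hat x_{k,j}\}_{j\in\bar{\mathcal N}_k},t\big).$$

**Corollary 1.** *Suppose, in addition, that each $\nabla J_k$ is locally bounded, measurable in $t$, and Lipschitz in the state uniformly in $t$. Under the hypotheses of Theorem 2 or Theorem 3, the corresponding observer-based protocol has solutions, and each of them tracks $y$ exactly after a finite time.*

*Proof.* Existence follows from Lemma 4. Every nonzero component of an observer error decreases in magnitude at rate at least $\theta-c$. So the estimated gradient is exact after a finite time $T_0$. Inequality (3) was proved for arbitrary inputs, and Lemma 2 applies from $T_0$ on. □

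## IV. A Lower Bound for All Protocols

**Theorem 4.** *Let $c<\chi v$. There are $N_0$ and positive constants $c_1,C_1$, depending only on $\mu,L,c,v$, with the following property. Take a network with $N\ge N_0$ coordinates and a node adjacent to all others. Take any gradient-feedback protocol with speed $c$, any $x(0)$, and any $\sigma>0$. Then there are a cost*
$$J=\tfrac12(x-y(t))^TH(t)(x-y(t))$$
*satisfying Assumption 1 and a closed-loop solution such that*
$$\|e(0)\|\le C_1\sigma,\qquad\|e(t)\|\ge c_1(\sigma+t)\quad\text{for all }t\ge0 .$$
*Moreover, $H$ is Lipschitz with constant $C_2/\sigma$, where $C_2$ depends only on $N,\mu,L,c,v$.*

A small $\sigma$ thus gives divergence from an arbitrarily small initial error. A large $\sigma$ gives divergence with an arbitrarily slow Hessian.

The idea is to show the protocol a decoy $\tilde y$. In a few coordinates the true minimizer separates from the decoy at rate $2v$. When the separation reaches $E$, it is disclosed, and the agent closes the gap at rate at most $c-v$. The hidden phase contributes $E^3/(6v)$ to $\int e_a^2$, and the disclosed phase contributes at least $E^3/(3(c-v))$. The hidden fraction is at most $(c-v)/(c+v)$, which is below $\delta^2$ exactly when $c<\chi v$. The proof makes this hold at every instant, even if the protocol tries to anticipate the disclosures.

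*Proof.* Increasing $c$ if necessary, assume $v<c<\chi v$. Fix $\delta_1>0$ with
$$\frac{c-v}{c+v}<\delta_1^2<\delta^2 .$$
Let $Q$ be a large integer. Constants in $O(\cdot)$ depend only on $c$ and $v$. Define
$$h_k=\sigma(1+Q^{-2})^k,\qquad t_0=0,\qquad t_{k+1}=t_k+h_k,\qquad R=\Big\lceil\frac Q{c-v}+\frac Qv\Big\rceil .$$
*Step $k$* is the interval $[t_k,t_{k+1})$. We have $h_k=\sigma+t_k/Q^2$. For $|k-l|\le R$,
$$h_k=(1+O(1/Q))h_l,\qquad t_k-t_l=(k-l+O(1))h_l. \tag{15}$$

*Part 1: the decoy.* We construct $\tilde y$ causally from a path $x$ with $c$-Lipschitz coordinates. Initially $\tilde y(0^-)=x(0)$. Each coordinate of $\tilde y$ decreases at rate $v$, except as described below.

Call coordinate $a$ *displaced* at step $k$ if
$$|x_a(t_k)-\tilde y_a(t_k^-)|>(c+v+1)h_k .$$
Call the step *calm* if fewer than $Q^4$ coordinates are displaced. Step 0 is calm. Call a coordinate *free* at step $k$ if it has not jumped at steps $k-2R,\dots,k-1$ and is not displaced at any calm step in $[k-R,k]$.

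At a calm step $k$, consider every integer label $j\le k$, possibly negative, that has not yet been used and satisfies $(c-v)(k-j)<Q$. Assign these labels to distinct free coordinates. The coordinate with label $j$ jumps upward at time $t_k$ by
$$E=\big(Q-(c-v)(k-j)\big)h_k .$$
It then increases at rate $v$ during steps $k,\dots,k+R-1$, after which it decreases again. No jumps occur at the other steps.

Each step uses at most $R$ labels, and at most $2R^2+(R+1)Q^4$ coordinates fail to be free. So the construction is possible when
$$N\ge N_0:=2R^2+(R+1)Q^4+R .$$

*Part 2: the true minimizer.* Set $y=\tilde y+\nu$, where a jump of size $E$ at time $t_k$ in coordinate $a$ contributes
$$\big(E-2v(t_k-t)\big)_+\mathbf 1_{\{t<t_k\}}$$
to $\nu_a(t)$. For large $Q$, (15) shows that this term is supported in steps $k-R,\dots,k-1$. During those steps $\tilde y_a$ decreases at rate $v$ and does not jump. Hence $y_a$ is continuous with slopes $\pm v$. The path $y$ depends on the future, but it is never shown to the protocol.

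*Part 3: the pointwise estimate.* We claim that, for large $Q$ and all $t$ in step $l$,
$$\|\nu(t)\|\le\delta_1\|e(t)\|,\qquad\|e(t)\|\ge h_l. \tag{16}$$
Recall that $e=x-\tilde y-\nu$. A jump contributing to $\nu(t)$ occurs at a step $k\in(l,l+R]$ and has a label $j\in(l-R,l+R]$. Different such jumps lie in different coordinates. By (15), the contribution is
$$\big(Q-(c-v)(k-j)-2v(k-l)+O(1)\big)_+h_l. \tag{17}$$
So $\nu(t)$ has $O(Q)$ nonzero entries, each of size $O(Q)h_l$, and $\|\nu(t)\|=O(Q^{3/2})h_l$.

Suppose that step $l$ is not calm. Then at least $Q^4$ coordinates satisfy $|x_a-\tilde y_a|\ge h_l$ throughout the step. Thus $\|e\|\ge(Q^2-O(Q^{3/2}))h_l$, and (16) follows.

Suppose now that step $l$ is calm. No label $j\le l$ is used after step $l$, so the contributing jumps have $l<j\le k$. Then (17) is at most $(Q-2v(j-l)+O(1))_+h_l$. Summing the squares over $j>l$,
$$\|\nu(t)\|^2\le\Big(\frac{Q^3}{6v}+O(Q^2)\Big)h_l^2. \tag{18}$$
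Each contributing coordinate is free at its step $k$, so it is not displaced and does not jump at step $l$. Hence $|x_a(t)-\tilde y_a(t)|=O(h_l)$, and $e_a^2\ge\nu_a^2-O(Q)h_l^2$. Together, these coordinates contribute at least $\|\nu\|^2-O(Q^2)h_l^2$ to $\|e\|^2$.

Next, every label $j\le l$ with $(c-v)(l-j)<Q$ was used at some step $k\in[j,l]$. The corresponding coordinates are distinct. In each of them $\nu_a(t)=0$, and $\tilde y_a$ has been increasing at rate $v$ since the jump. The coordinate was not displaced at step $k$, so
$$\tilde y_a(t)-x_a(t)\ge E-(c+v+1)h_k-(c-v)(t-t_k)\ge\big(Q-(c-v)(l-j)-O(1)\big)h_l .$$
Summing over these labels and adding the previous contribution,
$$\|e(t)\|^2\ge\|\nu(t)\|^2+\Big(\frac{Q^3}{3(c-v)}-O(Q^2)\Big)h_l^2 .$$
With (18), this gives
$$\frac{\|\nu\|^2}{\|e\|^2}\le\frac{c-v}{c+v}+O(1/Q).$$
This proves (16) for large $Q$, which we now fix.

*Part 4: closing the loop.* Define $\tau>0$ by
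$$\Lambda:=2\tau(c+v)\sqrt N=(\delta-\delta_1)\sigma/2 .$$
Feed the protocol the continuous signal $G=mg$, where
$$g(t)=\frac1\tau\int_{t-2\tau}^{t-\tau}\big(x(s_+)-\tilde y(s_+)\big)\,ds .$$
Because of the delay, $g$ and a response $x$ can be constructed successively on intervals of length $\tau$. Parts 1–3 apply to this response.

The integrand equals $e(s_+)+\nu(s_+)$, and $\|e(s_+)-e(t)\|\le\Lambda$. By (16) and $h_l\ge\sigma$,
$$\|g(t)-e(t)\|\le\delta_1\|e(t)\|+2\Lambda\le\delta\|e(t)\| .$$
Define $H(t)$ by (2), and assign the resulting quadratic cost to the node adjacent to all others. Assumption 1 holds and $\nabla J(x(t),t)=G(t)$. So $x$ is a closed-loop solution.

By (16), $\|e(t)\|\ge\frac12(\sigma+t/Q^2)$. At step 0 there are $O(Q)$ jumps, each of size at most $Q\sigma$, so $\|e(0)\|=O(Q^{3/2})\sigma$.

Finally, almost everywhere,
$$\|\dot g\|\le8\|e\|/\tau,\qquad\|\dot e\|\le(c+v)\sqrt N\,\|e\|/\sigma .$$
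The matrix (2) is smooth and homogeneous of degree zero in $(e,g)$ for $e\ne0$. Since $\|g\|\le2\|e\|$ and $\tau$ is proportional to $\sigma$, we obtain $\|\dot H\|\le C_2/\sigma$. □

## V. Application to Least-Squares Estimation

Consider a time-varying, noise-free version of the estimation problem in [1]. Agent $i$ measures
$$b_i(t)=\sum_{j\in\bar{\mathcal N}_i}A_{ij}(t)y_j(t)$$
and has the cost $J_i=\frac12\|b_i(t)-\sum_jA_{ij}(t)x_j\|^2$. Suppose that each unknown parameter drifts at rate at most $v$, and that $A(t)$ is measurable with $\mu I\preceq A^TA\preceq LI$. Then Assumption 1 holds, even if the regressors switch arbitrarily.

Theorem 4 also applies to this class, by taking $A=H^{1/2}$ on a complete graph. The table lists the critical ratios $c/v$ for guarantees valid on all networks. The entries are evaluations of the formulas above.

| $\kappa$ | 2 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
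| Signed gradient descent (4) | 9/7 | 25/7 | 9 | no gain suffices | no gain suffices |
| Protocol (5)–(6), optimal | 1.25 | 2.125 | 2.6 | 5.05 | 50.005 |

## VI. Conclusions

For smooth strongly convex costs under gradient feedback and coordinatewise speed limits, the critical speed for exact tracking on all networks is $\frac12(\kappa+1/\kappa)$ times the speed of the minimizer. Above it, agents that use only their own partial derivatives track exactly in finite time. Below it, even a centralized protocol can be made to diverge on large star or complete networks.

Three questions remain open. We have not decided the borderline case $c=\chi v$. Our lower bound uses a node adjacent to all others, so the threshold for a given sparse graph may be smaller. We also do not know whether a finite-dimensional protocol can attain the sharp constant.
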